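# The counting level of relational Bayesian networks with mean, max and threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify exact inference in relational Bayesian networks that combine mean with max or threshold, assuming an explicitly listed domain and bounded arity. Suppose that at most $k\ge2$ combination functions are nested, that at most $d$ occurrences of max or threshold are nested, and that one of these bounds is finite. Let $\ell=\min\{d+2,\lceil k/2\rceil+1\}$. We prove that inference is in $\mathsf{BPP}^{\mathsf C_\ell\mathsf P}$ and is $\mathsf C_\ell\mathsf P$-hard, under many-one reductions if $d\ge1$ and under deterministic Turing reductions if $d=0$. The counting-hierarchy theorem of Mauá and Cozman requires each mean to be enclosed in its own threshold. We remove that restriction, and show that doing so gains one level for the same number of nested thresholds. The case $d=0$ answers their question about mean alone. Inference is then PP-complete without nesting, and is equivalent to $\mathsf{PP}^{\mathsf{PP}}$ under randomized Turing reductions for every larger nesting bound, or with no bound.

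*Keywords:* Relational Bayesian networks; Counting hierarchy; Probabilistic inference

## 1. Introduction

Relational Bayesian networks (RBNs), introduced by Jaeger [8], describe probability distributions over relational structures. The probability of a fact may depend on many other facts through a combination function, such as a maximum or an average. These functions can be nested, and they largely determine the cost of inference.

Mauá and Cozman [11] measured this cost. For listed domains and bounded arity, they showed that $k$ nested maximizations give $\mathsf{PP}^{\Sigma^p_k}$-complete inference, and that unbounded nesting gives PSPACE-complete inference. They also reached every level of the counting hierarchy using mean and threshold. Their upper bound for that case requires each mean to be passed at once to a threshold [11, Assumption 16]. With $j$ such pairs nested, they obtain completeness for level $j+1$. (The statement of [11, Theorem 17] says level $j$, but the sum over interpretations supplies one more counting quantifier. We compare with this stronger reading.) For unrestricted formulas they give only hardness, and they leave mean alone open.

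In this paper we settle both cases, again for listed domains and bounded arity. Call max and threshold *selection functions*. Let $k$ bound the nesting of all combination functions, and let $d$ bound the nesting of selection functions. If $k\ge2$ and one bound is finite, then inference is equivalent, under randomized Turing reductions, to level
$$\ell=\min\{d+2,\ \lceil k/2\rceil+1\}$$
of the counting hierarchy. Thus $d$ nested thresholds reach level $d+2$, against $d+1$ in the restricted language. Further means add nothing beyond that, however deeply they are nested. Max gives the same levels as threshold. Table 1 lists the results.

**Table 1.** Complexity of inference with listed domain and bounded arity. "Selection" means max, threshold or both. Reductions are many-one unless marked.

| Combination functions | Nesting level | Selection depth | Hard for | Member of |
|---|---|---|---|---|
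| mean | 1 | 0 | $\mathsf{PP}$ | $\mathsf{PP}$ |
| mean | $k\ge2$ or unbounded | 0 | $\mathsf C_2\mathsf P$ (Turing) | $\mathsf{BPP}^{\mathsf C_2\mathsf P}$ |
| mean, selection | 1 | 1 | $\mathsf{PP}^{\mathsf{NP}}$ | $\mathsf{PP}^{\mathsf{NP}}$ |
| mean, selection | $k\ge2$ | unrestricted | $\mathsf C_{\lceil k/2\rceil+1}\mathsf P$ | $\mathsf{BPP}^{\mathsf C_{\lceil k/2\rceil+1}\mathsf P}$ |
| mean, selection | unbounded | $d\ge1$ | $\mathsf C_{d+2}\mathsf P$ | $\mathsf{BPP}^{\mathsf C_{d+2}\mathsf P}$ |
| mean, selection | unbounded | unbounded | $\mathsf{PSPACE}$ | $\mathsf{PSPACE}$ |

The extra level comes from division. A mean divides by the number of solutions of a constraint, which is a #P function. A second mean adds exponentially many such fractions. We show that cancellation in this sum can test whether a count has a prescribed value.

Related work by Cozman and Mauá [3] treats networks specified by logical formulas, and Koponen and Weitkämper [9] study nested aggregation in the limit of large domains. Threshold circuits for arithmetic yield general counting-hierarchy bounds for exponentially long numbers [2], and they evaluate logics with summation [7], but they do not give the levels above. Sums of rational weights were studied by de Campos et al. [4].

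The closest work in technique is the preprint of Meiburg [12], from which we take two ideas. The first is that the sign of a sum of rational weights can be found in $\mathsf{BPP}^{\mathsf{PP}}$. The second is that a beta integral, with coefficients reduced by means of Galois rings, represents very small numbers up to an integer. We prove the versions that we need.

Section 2 defines RBNs. Section 3 recalls the counting classes and proves our results on sums of fractions. Section 4 classifies inference: first without nesting, then for mean alone, then for mean with selection. Section 5 discusses the computation of probabilities, and Section 6 concludes.

## 2. Relational Bayesian networks

### 2.1. Syntax

We use the language of [8,11]. An *equality constraint* is a Boolean combination of equalities between logical variables. A *probability formula* is one of the following:

- a rational number in $[0,1]$;
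- an atom $r(X_1,\dots,X_m)$;
- a convex combination $F_1F_2+(1-F_1)F_3$ of probability formulas;
- a combination expression $\mathsf{comb}\{F_1,\dots,F_l\mid\mathbf Y;\alpha\}$, where the $F_i$ are probability formulas, $\alpha$ is an equality constraint, and the variables $\mathbf Y$ become bound.

Formulas are trees, in which a convex combination is a node with three children. Products $FG$ and complements $1-F$ are special convex combinations. We omit $\alpha$ when it is a tautology.

An RBN is an acyclic directed graph on relation symbols, with a probability formula $F_r$ for each symbol $r$. This formula mentions only parents of $r$, and its free variables are among the arguments of $r$. Relations of arity zero are called *propositions*.

**Definition 1.** A *selection expression* is a combination expression headed by max or threshold. The *nesting level* of a formula is the largest number of combination expressions on a branch of its tree. Its *selection depth* is the largest number of selection expressions on a branch.

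### 2.2. Semantics

Fix a finite domain $\mathcal D$, an interpretation $\mu$ of the relations, and an assignment $a$ to the free variables. Atoms evaluate to 0 or 1. A combination expression has one *entry* $F_i^\mu(a,b)$ for each $i\le l$ and each assignment $b$ to $\mathbf Y$ that satisfies $\alpha(a,b)$.

The functions mean and max return the average and the largest entry. The function threshold returns 1 if some entry is at least $1/2$, and 0 otherwise. All three return 0 when there are no entries.

The probability $\mathbb P(\mu)$ is a product over all ground atoms $r(a)$. The factor is $F_r^\mu(a)$ if $r(a)$ holds in $\mu$, and $1-F_r^\mu(a)$ otherwise.

**Example 2.** Consider
$$\mathsf{mean}\bigl\{\mathsf{mean}\{\mathsf{knows}(Y,W)\mid W;\ W\ne X\wedge W\ne Y\}\mid Y\bigr\}.$$
The inner mean divides by $|\mathcal D|-1$ or $|\mathcal D|-2$, according to whether $Y=X$. With many variables in place of $Y$ and $W$, exponentially many denominators can occur. The value of the formula can then have exponentially many bits. □

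## 3. The complexity of counting with fractions

The counting hierarchy CH has levels $\mathsf C_0\mathsf P=\mathsf P$ and $\mathsf C_{i+1}\mathsf P=\mathsf{PP}^{\mathsf C_i\mathsf P}$. The class GapP consists of the differences of #P functions. We use three standard facts, in which $A$ is any oracle.

**(F1)** A language $L$ is in $\mathsf C_{i+1}\mathsf P$ if and only if there are $L'\in\mathsf C_i\mathsf P$ and a polynomial $p\ge1$ such that $w\in L$ exactly when $wy\in L'$ for at least half of the strings $y\in\{0,1\}^{p(|w|)}$ [15,16].

**(F2)** The classes $\#\mathsf P^A$ and $\mathsf{GapP}^A$ are closed under uniform sums of exponentially many terms and uniform products of polynomially many factors. If $g\in\mathsf{GapP}^A$, then $g\ge0$ is decidable in $\mathsf{PP}^A$, and $g\in\mathsf{FP}^{\mathsf{PP}^A}$ [5].

**(F3)** $\mathsf{PP}^{\mathsf{PH}^A}\subseteq\mathsf P^{\mathsf{PP}^A}$ and $\mathsf{BPP}^A\subseteq\mathsf{PH}^A$. These are the relativized theorems of Toda [14] and of Sipser, Gács and Lautemann [10].

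Write $\mathsf H_i=\mathsf{PH}^{\mathsf C_i\mathsf P}$. By (F3),
$$\mathsf{BPP}^{\mathsf{PP}^{\mathsf H_i}}\subseteq\mathsf{BPP}^{\mathsf C_{i+1}\mathsf P}\subseteq\mathsf H_{i+1}.\tag{1}$$

Rationals are written as pairs of binary integers. Summation indices are encoded as binary strings, and invalid encodings contribute zero.

### 3.1. The sign of a sum

The next lemma is a relativized form of a result in [12, Appendix K]. Our proof also searches over scales, and uses one random prime to guide the search.

**Lemma 3.** *Let $t\in\mathsf{FP}^A$ be rational-valued and let $p$ be a polynomial. The sign of $S=\sum_{y\in\{0,1\}^{p(|w|)}}t(w,y)$ can be computed from $w$ in bounded-error polynomial time with a $\mathsf{PP}^A$ oracle.*

**Proof.** Choose a polynomially bounded $n\ge p(|w|)$ such that each term is $a_y/b_y$ with $|a_y|\le2^n$ and $1\le b_y\le2^n$. Then $|S|\le2^{2n}$, and $|S|\ge2^{-n2^n}$ unless $S=0$. Put
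$$J=n2^n+2n+3,\qquad S_j=2^{j-2n-2}S\quad(0\le j\le J).$$
Thus $|S_0|\le1/4$, and $|S_J|\ge2$ unless $S=0$.

Call a prime $q\ge7$ *good* if it divides no nonzero integer within distance 2 of any $S_j$. There are at most $5(J+1)$ such integers, each of absolute value at most $2^{J+1}$. Hence at most $5(J+1)^2+3$ primes are not good. By sampling among numbers of $O(n)$ bits, we obtain a good prime $q$ in polynomial time with probability at least $2/3$.

Given $j$, each term of $S_j$ can be reduced modulo $q$, as a real number, in polynomial time. It suffices to reduce $2^ja_y$ modulo $q2^{2n+2}b_y$. Round the reduced terms to multiples of $2^{-n-2}$ and add them using (F2). This yields a rational $e_j\in[-q/2,q/2)$ with
$$e_j\equiv S_j+\xi_j\pmod q,\qquad|\xi_j|\le1/4.$$
If $|S_j|\le5/2$, then $e_j=S_j+\xi_j$.

Call $j$ *small* if $|e_j|\le1$. In that case $S_j$ is within $5/4$ of a multiple of $q$. This multiple is zero because $q$ is good, so $|S_j|\le5/4$.

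The index 0 is small, and $J$ is small if and only if $S=0$. If $J$ is not small, binary search finds a small $j$ such that $j+1$ is not small. Then $|S_{j+1}|\le5/2$, so $e_{j+1}$ is within $1/4$ of $S_{j+1}$. Since $|e_{j+1}|>1$, it has the sign of $S$. □

### 3.2. Sums of reciprocals

**Definition 4.** A *reciprocal sum* is a function
$$f(w)=\sum_{y\in\{0,1\}^{p(|w|)}}\frac{a(w,y)}{1+b(w,y)},$$
where $p$ is a polynomial, $a\in\mathsf{FP}$ is integer-valued, and $b\in\#\mathsf P$.

Reciprocal sums include all GapP functions and all rational-valued FP functions. They are closed under uniform exponential sums. They are also closed under uniform polynomial products, because $\prod_i(1+b_i)-1=\sum_{I\ne\emptyset}\prod_{i\in I}b_i$ is in #P.

Our goal is to decide any $\mathsf C_2\mathsf P$ language by the sign of a reciprocal sum, given a short list of auxiliary integers. The first step is coefficient extraction over Galois rings, a technique used in [12]. The auxiliary prime is chosen as in [1].

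**Lemma 5.** *There is $u\in\#\mathsf P$ such that $u(D,j,m)\equiv\binom Dj\pmod m$ for all $0\le j\le D$ and $m\ge2$, given in binary.*

**Proof.** Let $p$ be a prime factor of $m$, and let $p^\nu$ be the largest power of $p$ dividing $m$. Let $n$ be least with $2^n>D+1$. Let $\lambda$ be the least prime that does not divide $p\prod_{i=1}^n(p^i-1)$. This product has polynomially many bits, so $\lambda$ is polynomially bounded. The order $o$ of $p$ modulo $\lambda$ exceeds $n$, so $K=p^o-1$ exceeds $D$.

Consider the ring
$$R=(\mathbb Z/p^\nu)[x]/(1+x+\dots+x^{\lambda-1}).$$
Modulo $p$, the defining polynomial has $c=(\lambda-1)/o$ distinct irreducible factors, each of degree $o$. By Hensel's lemma, $R$ is a product of $c$ local rings with residue field $\mathbb F_{p^o}$. In each of them, every nonzero residue lifts to a unique $K$th root of unity.

Hence the group $\Omega=\{\omega\in R:\omega^K=1\}$ has $K^c$ elements. It contains an element $\omega_0$ such that $\omega_0^i-1$ is a unit whenever $K\nmid i$. Multiplication by $\omega_0$ permutes $\Omega$, so $\sum_{\omega\in\Omega}\omega^i=0$ for these $i$. Since $D<K$, it follows that
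$$\sum_{\omega\in\Omega}\omega^{K-j}(1+\omega)^D=K^c\binom Dj\quad\text{in }R.$$

Let $\iota_p$ be congruent to $K^{-c}$ modulo $p^\nu$ and to 0 modulo $m/p^\nu$. For each pair $(p,\omega)$, multiply the constant coefficient of $\omega^{K-j}(1+\omega)^D$ by $\iota_p$, and reduce the result to $\{0,\dots,m-1\}$. Define $u$ as the sum of these numbers.

Valid pairs have polynomial length and are recognizable in polynomial time [1]. Each summand is computable in polynomial time, so $u\in\#\mathsf P$. The congruence follows from the Chinese remainder theorem. □

Next we construct a combination of reciprocals that singles out the value $h=0$.

**Lemma 6.** *Let $N\ge4$ be an integer, let $T=N^7$ and $\rho=1-1/T$, and define*
$$\Phi(h)=\sum_{r\in\mathbb Z,\ |r|<T}\frac{(-1)^r\rho^{r^2}}{r^2+N^6+N^4h}.$$
*Then $\Phi(0)>0$, and $|\Phi(h)|\le8e^{-N}\Phi(0)$ for $1\le h\le N$.*

**Proof.** For $0\le h\le N$, put $B=N^6+N^4h$ and $\tau=-\ln\rho$. Then $1/T\le\tau\le2/T$ and $1\le e^{\tau B}\le3$. Poisson summation gives
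$$\theta(t):=\sum_{r\in\mathbb Z}(-1)^re^{-tr^2}=2\sqrt{\pi/t}\,\sum_{j\ge0}e^{-\pi^2(j+1/2)^2/t}.$$
For $0<t\le1$, this implies $0<\theta(t)\le4t^{-1/2}e^{-\pi^2/(4t)}\le e^{-1/t}$.

Termwise integration and the partial fraction expansion of $1/\sinh$ give
$$K(h):=\int_0^\infty e^{-tB}\theta(t)\,dt=\sum_{r\in\mathbb Z}\frac{(-1)^r}{r^2+B}=\frac{\pi}{\sqrt B\sinh(\pi\sqrt B)},$$
and likewise
$$\sum_{r\in\mathbb Z}\frac{(-1)^r\rho^{r^2}}{r^2+B}=e^{\tau B}\int_\tau^\infty e^{-tB}\theta(t)\,dt.$$
The integral over $(0,\tau)$ is at most $e^{-T/2}$. The terms with $|r|\ge T$ in the last sum have total absolute value at most $e^{-T}$. Also $K(0)\ge e^{-4N^3}$. Therefore
$$|\Phi(h)-e^{\tau B}K(h)|\le4e^{-T/2}\le e^{-N}K(0).$$
In particular, $\Phi(0)\ge K(0)/2>0$.

If $h\ge1$, then $\sqrt B-N^3\ge N^2(\sqrt{N^2+1}-N)\ge N/3$. Since $\sinh(x+y)\ge e^y\sinh x$ for $x,y\ge0$, we get $K(h)\le e^{-N}K(0)$. Hence $|\Phi(h)|\le4e^{-N}K(0)\le8e^{-N}\Phi(0)$. □

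The weights $\rho^{r^2}$ are exponentially long, so they cannot serve as numerators in Definition 4. The beta integral of [12, Section 3.2] represents a scaled weight only up to an unknown integer, and there are exponentially many weights. We get around this by writing every weight as a product of factors drawn from one list of polynomial length.

**Lemma 7.** *For each $L\in\mathsf C_2\mathsf P$ there are reciprocal sums $f$ and $\delta$, a function $v\in\mathsf{GapP}$, and lists of integers $z^n$ with the following properties.*

1. *The length of $z^n$ and a bound on the bit length of its entries are polynomially bounded, and are computable from $1^n$ in polynomial time. The list itself is computable in $\mathsf{FP}^{\mathsf{PP}}$.*
2. *For an integer $\zeta$, we have $v(1^n,i,\zeta)>0$ if and only if $\zeta$ is the $i$th entry of $z^n$.*
3. *The number $\delta(1^n,z^n)$ is positive. If $|w|=n$, then $f(w,z^n)\ge\delta(1^n,z^n)$ when $w\in L$, and $f(w,z^n)\le-\delta(1^n,z^n)$ otherwise.*

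**Proof.** Apply (F1) twice, and pad both quantifiers to the same length $p=p(n)\ge1$. Then $w\in L$ if and only if $g(w,x)\ge2^{p-1}$ for at least half of the strings $x\in\{0,1\}^p$. Here $g$ counts the $p$-bit strings that satisfy a polynomial-time predicate. Set
$$N=2^{2p+2},\quad T=N^7,\quad D=T^3,\quad M=2\log_2T,$$
and take $\rho$ and $\Phi$ from Lemma 6.

*The auxiliary integers.* Let
$$\eta=\int_0^1t^D(1-t)^D\,dt=\sum_{j=0}^D\frac{(-1)^j\binom Dj}{D+1+j},$$
so that $0<\eta\le4^{-D}$. For $0\le i<M$ and $c\in\{0,1\}$, let $X_{ic}=(T-c)^{2^i}$. Since $X_{ic}\le T^{T^2}\le2^D$, we have $0<\eta X_{ic}\le1/4$. With $m_j=D+1+j$, define the reciprocal sum
$$S_{ic}=\sum_{j=0}^D u(D,j,m_j)\,\frac{(-1)^j\,(X_{ic}\bmod m_j)}{m_j}.$$
By Lemma 5, the difference $z^n_{ic}=S_{ic}-\eta X_{ic}$ is an integer. It has polynomially many bits. These $2M$ integers form the list $z^n$.

Round the fractions in $S_{ic}$ to multiples of $2^{-\nu}$, for a sufficiently large polynomial $\nu$. This gives a GapP function $G_{ic}$ with $|2^{-\nu}G_{ic}-S_{ic}|\le1/8$. So $2^{-\nu}G_{ic}$ is within $3/8$ of $z^n_{ic}$, which proves property 1. Property 2 holds with $v=4^\nu-4(G_{ic}-2^\nu\zeta)^2$.

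*The sums.* For $|r|<T$, write $r^2=\sum_{i<M}c_i2^i$ in binary. For any list $z$, put
$$W_r(z)=\prod_{i<M}(S_{ic_i}-z_{ic_i}),\qquad\Psi(h,z)=\sum_{|r|<T}\frac{(-1)^rW_r(z)}{r^2+N^6+N^4h}.$$
Let $\kappa=\eta^MT^{2^M-1}>0$. Then $W_r(z^n)=\kappa\rho^{r^2}$, so $\Psi(h,z^n)=\kappa\Phi(h)$.

Let $\sigma(t)=1$ if $t\ge2^{p-1}$, and $\sigma(t)=-1$ otherwise. Define
$$f(w,z)=\Psi(0,z)+\sum_{x\in\{0,1\}^p}\sum_{t=0}^{2^p}\sigma(t)\,\Psi\bigl((g(w,x)-t)^2,z\bigr),\qquad\delta(1^n,z)=\tfrac14\Psi(0,z).$$
The denominators that involve $g$ can be written as
$$\bigl[r^2+N^6-N^42^{p+1}t\bigr]+N^4\bigl[g^2+t^2+2t(2^p-g)\bigr].$$
The first bracket is a positive FP function. The second is in #P, because both $g$ and $2^p-g$ are. By the closure properties, $f$ and $\delta$ are reciprocal sums.

*The gap.* Take $z=z^n$. There are at most $N$ terms with $t\ne g(w,x)$, and each has $1\le(g-t)^2\le N$. By Lemma 6, their total absolute value is at most $8Ne^{-N}\kappa\Phi(0)\le\frac34\kappa\Phi(0)$. The remaining terms add up to
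$$\kappa\Phi(0)\Bigl(1+\sum_x\sigma(g(w,x))\Bigr).$$
The integer in parentheses is odd, and it is positive exactly when $w\in L$. Property 3 follows. □

## 4. Inferential complexity with averages

We study the decision problem of [11].

**Input:** An RBN, a domain, a ground atom $r(a)$, evidence $\mathcal E$ of positive probability that sets some ground atoms to 1, and a rational $\gamma$.

**Decision:** Is $\mathbb P(r(a)=1\mid\mathcal E)\ge\gamma$?

The rest of the paper adopts the following assumption.

**Assumption 8.** The domain is given as a list, and arities are bounded by a fixed positive constant.

There are then polynomially many ground atoms. Writing $[\cdot]$ for an indicator, an instance is positive if and only if
$$\sum_\mu[\mu\models\mathcal E]\,\bigl([\mu\models r(a)]-\gamma\bigr)\,\mathbb P(\mu)\ \ge\ 0.\tag{2}$$

All our reductions extend one *base network*. It has domain $\{0,1\}$ and two unary relations, with $F_{\mathsf{one}}(X)=1/2$ and $F_{\mathsf{zero}}(X)=1-\mathsf{one}(X)$. The evidence is $\{\mathsf{one}(1)=1,\mathsf{zero}(0)=1\}$, so that $\mathsf{one}(X)$ evaluates to $X$. We add *coins*, meaning propositions with formula $1/2$, and a proposition $\mathsf{query}$.

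### 4.1. RBNs without nested combination functions

When combination functions are not nested, only polynomially many denominators occur, and they can be cleared.

**Theorem 9.** *Under Assumption 8 and with nesting level at most 1, inference is PP-complete for mean alone. It is $\mathsf{PP}^{\mathsf{NP}}$-complete for mean with max, threshold or both.*

**Proof.** For membership, consider the polynomially many occurrences $e$ of mean in the ground formulas. The number $n_e$ of entries of $e$ does not depend on $\mu$. One round of parallel NP queries finds the occurrences with $n_e=0$, and we replace these by 0.

Let $\Delta$ be the product, with multiplicity, of the denominators of $\gamma$ and of all numbers in the ground formulas. Multiply (2) by $\Delta\prod_en_e$, where $e$ runs over the remaining means. Since $\mathbb P(\mu)$ is multilinear in these means, the result is a sum over $\mu$ and over the choices of one entry for each $e$. Each summand is an integer computable in FP, or in $\mathsf{FP}^{\mathsf{NP}}$ if selection is allowed.

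With selection, (F2) gives membership in $\mathsf{PP}^{\mathsf{NP}}$. Without selection, we have made two rounds of parallel PP queries, and PP is closed under such reductions [6].

For hardness, write a 3-CNF formula $\varphi(x,y)$ as a product of clauses, using coins for $x$ and atoms $\mathsf{one}(Y_i)$ for $y$. Both $\max\{\varphi\mid\mathbf Y\}$ and $\mathsf{threshold}\{\varphi\mid\mathbf Y\}$ evaluate to $[\exists y\,\varphi]$. With either as $F_{\mathsf{query}}$, inference compares the number of $x$ satisfying $\exists y\,\varphi$ with a given bound. This problem is $\mathsf{PP}^{\mathsf{NP}}$-complete [11,16]. Without $y$ it is PP-complete and needs no combination function. □

### 4.2. RBNs with mean as the only combination function

We begin with two lemmas that are also used in Section 4.3. The first merges any number of nested means into a single average.

To *resolve* a selection expression, given a domain, an interpretation and an assignment, is to do the following. If the expression has no entries, report this. Otherwise find the first pair $(i,b)$ whose entry is maximal, and report whether that entry is at least $1/2$.

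Suppose the entries can be compared with each other and with $1/2$ in $\mathsf H_j$. Then being the first maximal pair is an $\mathsf H_j$ property. So prefix search resolves the expression in $\mathsf{FP}^{\mathsf H_j}$.

**Lemma 10.** *Let $j\ge1$, and let $\mathcal F$ be a class of formulas over mean, max and threshold whose selection subexpressions can be resolved in $\mathsf{FP}^{\mathsf H_j}$. Then values of formulas in $\mathcal F$ can be compared with each other and with rationals in $\mathsf H_{j+1}$. Inference with formulas in $\mathcal F$ is in $\mathsf{BPP}^{\mathsf C_{j+1}\mathsf P}$.*

**Proof.** Rename bound variables apart, fix $\mu$, and let $y$ assign domain elements to all bound variables. Define a rational $\widehat F(a,y)$ recursively.

- For a number, an atom or a threshold expression, take its value.
- For a convex combination, take $\widehat F_1\widehat F_2+(1-\widehat F_1)\widehat F_3$.
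- For a max expression, take 0 if it has no entries. Otherwise take $\widehat F_i((a,b),y)$, where $(i,b)$ is the first maximal pair.
- For $\mathsf{mean}\{F_1,\dots,F_l\mid\mathbf Y;\alpha\}$, let $b$ be the restriction of $y$ to $\mathbf Y$. Take 0 if $\alpha(a,b)$ fails. Otherwise take
$$\frac{|\mathcal D|^{|\mathbf Y|}}{l\cdot|\{b':\alpha(a,b')\}|}\ \sum_{i=1}^l\widehat F_i((a,b),y).$$

For fixed $a$, the number $\widehat F(a,y)$ depends only on the coordinates of $y$ that are bound within $F$. So for uniformly random $y$, the three children of a convex combination are independent. By induction,
$$F^\mu(a)=\mathbb E_y\,\widehat F(a,y).\tag{3}$$

The recursion visits each node at most once. The bit length at a node is at most the sum of the lengths at its children plus a fixed polynomial. The denominators introduced by means are #P functions. Hence $\widehat F$ is computable in $\mathsf{FP}^{\mathsf H_j}$.

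By (3), a comparison asks for the sign of a sum of such rationals. The same is true of (2), if we use an independent copy of $y$ for each ground atom. Lemma 3 and (1) now give both claims. □

The second lemma turns reciprocal sums into formulas. The *signed value* of $F$ is $\langle F\rangle=2F-1$. A *bit formula* is 0, 1, a coin, or an atom $\mathsf{one}(X)$.

**Lemma 11.** *Fix a reciprocal sum $f$. From bit formulas $E_1,\dots,E_n$, one can construct in polynomial time a rational $c\in(0,1]$ and a formula $F$ such that, given the evidence of the base network,*
$$\langle F\rangle=c\,f(E_1\cdots E_n).$$
*The formula uses only mean and has nesting level 2. If $f\in\mathsf{GapP}$, nesting level 1 suffices.*

**Proof.** By enlarging the summation index, assume that $a(w,y)\in\{-1,0,1\}$. Take a fresh variable $Z$, and let any other variable $X$ carry the bit $[X=Z]$. Boolean formulas in these bits are equality constraints. Let fresh tuples $\mathbf W$ and $\mathbf Y$ carry $w$ and $y$.

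Let $\alpha$ state that $\mathbf U$ carries the gate values of a circuit computing the two bits $U_+=[a=1]$ and $U_-=[a=-1]$. For each $Z,\mathbf W,\mathbf Y$, it has exactly one solution $\mathbf U$.

Let $\beta$ state that $\mathbf V=(V_1,V_2,\dots)$ carries a witness counted by $b(w,y)$, together with the gate values of its accepting verification. It has exactly $b(w,y)$ solutions $\mathbf V$. Define
$$\begin{aligned}
R&=\mathsf{mean}\Bigl\{\mathsf{one}(V_0)\ \Big|\ V_0,\mathbf V;\ \bigl(V_0=Z\wedge\textstyle\bigwedge_iV_i=Z\bigr)\vee(V_0\ne Z\wedge\beta)\Bigr\},\\
A&=\mathsf{one}(U_+)\cdot1+(1-\mathsf{one}(U_+))\cdot\tfrac12(1-\mathsf{one}(U_-)),\\
E&=\mathsf{one}(Z)\prod_{i=1}^n\bigl(\mathsf{one}(W_i)E_i+(1-\mathsf{one}(W_i))(1-E_i)\bigr).
\end{aligned}$$
The formula $E$ is the indicator that $Z=1$ and $w=E_1\cdots E_n$. When $Z=1$, we have $R=1/(1+b)$ and $\langle A\rangle=a$. Now take
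$$F=\mathsf{mean}\bigl\{(ER)\cdot A+(1-ER)\cdot\tfrac12\ \big|\ Z,\mathbf W,\mathbf Y,\mathbf U;\ \alpha\bigr\}.$$
This expression has $2^{1+n+|\mathbf Y|}$ entries, with signed values $ER\langle A\rangle$. So the claim holds with $c=2^{-1-n-|\mathbf Y|}$. For a GapP function, take $b=0$ and replace $R$ by 1. □

We can now answer the question about mean alone.

**Theorem 12.** *Under Assumption 8, inference with mean alone is in $\mathsf{BPP}^{\mathsf C_2\mathsf P}$, even with unbounded nesting. It is $\mathsf C_2\mathsf P$-hard under deterministic polynomial-time Turing reductions, already at nesting level 2.*

**Proof.** Membership is Lemma 10 with $j=1$, since there is nothing to resolve.

For hardness, let $L\in\mathsf C_2\mathsf P$ and $|w|=n$, and apply Lemma 7. Inference is PP-hard by Theorem 9, so the reduction can compute $z^n$ with its oracle. It then uses Lemma 11, with constant bit formulas, to build $F_{\mathsf{query}}$ with signed value $c\,f(w,z^n)$. We have $\mathbb P(\mathsf{query}=1\mid\mathcal E)\ge1/2$ if and only if $w\in L$. □

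Consequently, inference with mean alone is not in $\mathsf P^{\mathsf{PP}}$ unless $\mathsf{CH}=\mathsf P^{\mathsf{PP}}$. In contrast with max, it is not PSPACE-hard unless $\mathsf{PSPACE}=\mathsf C_3\mathsf P$.

### 4.3. RBNs with mean and selection functions

We now let the combination functions interact freely. With selection available, the network can check the auxiliary integers itself, and the reduction becomes many-one.

**Theorem 13.** *Adopt Assumption 8, and allow mean together with max, threshold or both. Fix bounds $2\le k\le\infty$ on the nesting level and $1\le d\le\infty$ on the selection depth, not both infinite. Let*
$$\ell=\min\{d+2,\ \lceil k/2\rceil+1\}.$$
*Then inference is in $\mathsf{BPP}^{\mathsf C_\ell\mathsf P}$ and is $\mathsf C_\ell\mathsf P$-hard under many-one reductions.*

**Proof.** *Membership in terms of $d$.* We claim that selection expressions of selection depth at most $t$ can be resolved in $\mathsf{FP}^{\mathsf H_{t+1}}$. This is vacuous for $t=0$. Suppose it holds for $t$. By Lemma 10, the entries of a selection expression of depth at most $t+1$ can be compared in $\mathsf H_{t+2}$, which proves the claim for $t+1$. For finite $d$, Lemma 10 then puts inference in $\mathsf{BPP}^{\mathsf C_{d+2}\mathsf P}$.

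*Membership in terms of $k$.* We claim that selection expressions of nesting level at most $2t$ can be resolved in $\mathsf{FP}^{\mathsf H_t}$, for every $t\ge1$.

For $t=1$, it suffices to evaluate formulas of nesting level at most 1 in $\mathsf{FP}^{\mathsf{PP}}$. The entries within such a formula are computable in polynomial time. They have a common denominator, namely the product of the denominators occurring in the formula. So each nonempty mean is a ratio of #P functions, and each selection can be evaluated in $\mathsf{FP}^{\mathsf{NP}}$.

Assume the claim for $t$. By Lemma 10, comparisons are in $\mathsf H_{t+1}$ for all formulas whose selection subexpressions have nesting level at most $2t$. In particular, selection expressions of nesting level $2t+1$ can be resolved in $\mathsf{FP}^{\mathsf H_{t+1}}$.

Now let $G$ have nesting level at most $2t+1$, with its free variables assigned. A selection subexpression of level $2t+1$ lies inside no other combination expression of $G$, so its free variables are already assigned. Resolve each such subexpression once. Replace a threshold or an empty max by its value. Replace a nonempty max by its maximizing argument, with the corresponding assignment.

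These replacements preserve the value of $G$, and they leave only selection subexpressions of level at most $2t$. Hence values of formulas of level at most $2t+1$ can be compared in $\mathsf P^{\mathsf H_{t+1}}=\mathsf H_{t+1}$. This proves the claim for $t+1$. For finite $k$, Lemma 10 with $j=\lceil k/2\rceil$ completes the proof of membership.

*Operations for the reduction.* Signed values include all rational constants in $[-1,1]$. They are closed under the following operations:
$$\langle1-F\rangle=-\langle F\rangle,\qquad\bigl\langle\tfrac12F+\tfrac12G\bigr\rangle=\frac{\langle F\rangle+\langle G\rangle}2,\qquad\langle FG+(1-F)(1-G)\rangle=\langle F\rangle\langle G\rangle.$$
None of these raises nesting level or selection depth. In the last one, $F$ occurs only once in the tree, so iterated products have polynomial size. A mean averages signed values.

The positive part $\langle F\rangle_+=\max(\langle F\rangle,0)$ is the signed value of each of
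$$\max\{F,\tfrac12\mid\emptyset\}\qquad\text{and}\qquad\mathsf{threshold}\{F\mid\emptyset\}\cdot F+(1-\mathsf{threshold}\{F\mid\emptyset\})\cdot\tfrac12.$$
It raises both parameters by one. From here on we identify formulas with their signed values.

*Hardness for $\ell\ge3$.* Let $j=\ell-2$ and $L\in\mathsf C_\ell\mathsf P$. By (F1), there are languages $L_i\in\mathsf C_{i+2}\mathsf P$ for $0\le i\le j$, with $L_j=L$, such that $L_{i+1}$ arises from $L_i$ by a majority quantifier over a string $y_{i+1}$.

Given $w$, let $n$ be the length of $wy_j\cdots y_1$, and apply Lemma 7 to $L_0$. Represent $w$ by constants. Represent $y_j$ and a candidate list $z$ by coins. Represent each other $y_i$ by atoms $\mathsf{one}(Y)$ over a tuple of variables $\mathbf Y_i$.

For $0\le i<j$, we construct signed values $u_i$ and $\delta_i$ with the following property. When $z=z^n$, the value $\delta_i$ is positive and independent of the strings $y$, and
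$$u_i\ge\delta_i\ \text{ if }wy_j\cdots y_{i+1}\in L_i,\qquad u_i\le-\delta_i\ \text{ otherwise}.\tag{4}$$
Lemma 11 gives positive multiples of $f$ and $\delta$. Multiplying each by the scaling constant of the other gives $u_0$ and $\delta_0$. They have nesting level 2 and selection depth 0.

Given $u_i$ and $\delta_i$, let $p=|y_{i+1}|$ and define
$$c_i=\frac12\left[\Bigl(\frac{u_i+\delta_i}2\Bigr)_+-\Bigl(\frac{u_i-\delta_i}2\Bigr)_+\right],\qquad s_i=\frac12\left[c_i-\frac{1-2^{-p}}4\,\delta_i\right].$$
Suppose $z=z^n$. By (4), $c_i$ equals $\delta_i/2$ on members of $L_i$ and 0 elsewhere. Let $\pi$ be the fraction of strings $y_{i+1}$ that give members. Then
$$\mathbb E_{y_{i+1}}s_i=\frac{\delta_i}8\,(2\pi-1+2^{-p}).\tag{5}$$
This is at least $2^{-p-3}\delta_i$ if $\pi\ge1/2$, and at most $-2^{-p-3}\delta_i$ otherwise. So for $i+1<j$ we take
$$u_{i+1}=\mathsf{mean}\{s_i\mid\mathbf Y_{i+1}\},\qquad\delta_{i+1}=2^{-p-3}\delta_i.$$
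The formula $s_i$ has nesting level $2i+3$ and selection depth $i+1$.

It remains to discard wrong candidates $z$. For each entry $z_m$ of the candidate list, Lemma 11 gives a signed value $v_m$ of nesting level 1 that is a positive multiple of $v(1^n,m,z_m)$. The product $V=\prod_m(v_m)_+$ is positive when $z=z^n$, and is exactly zero otherwise. It has nesting level 2 and selection depth 1.

Let $F_{\mathsf{query}}$ have signed value $Vs_{j-1}$. Then
$$2\,\mathbb P(\mathsf{query}=1\mid\mathcal E)-1=\mathbb E_{z,y_j}[Vs_{j-1}].$$
This is a positive multiple of (5) for $i=j-1$, so it is nonnegative if and only if $w\in L$. We therefore take $\gamma=1/2$. The construction has constantly many stages and takes polynomial time. Its selection depth is $\ell-2\le d$, and its nesting level is $2\ell-3\le k$.

*Hardness for $\ell=2$.* Use the same construction with $j=1$ and $L_0\in\mathsf{PP}$, without $z$ and $V$. Membership in $L_0$ has the form $g\ge2^{p-1}$ with $g\in\#\mathsf P$. Take $f=2g-2^p+1$ and $\delta=1$. These are GapP functions, so $u_0$ and $\delta_0$ have nesting level 1. The query then has nesting level 2 and selection depth 1. □

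One case remains. Its lower bound is due to [11], and we add the upper bound for formulas that contain mean.

**Theorem 14.** *Under Assumption 8, inference with mean and with max, threshold or both is PSPACE-complete when nesting level and selection depth are unbounded.*

**Proof.** Given a subroutine that resolves selections, the sign tests in the proof of Lemma 10 run in polynomial space, by enumerating all summation indices and random choices. A selection is in turn resolved in polynomial space by comparing its entries. These comparisons need only the resolution of proper subexpressions.

Every recursive call consists of a subexpression of the input, an interpretation and an assignment. So one fixed polynomial bounds the space used at each level of the recursion. The recursion depth is at most the size of the input, which proves membership.

For hardness, the construction in Theorem 9 expresses existential quantifiers, and complements give universal ones. Nesting them evaluates any quantified Boolean formula. □

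## 5. On computing probabilities to polynomial precision

The gap in Lemma 7 is doubly exponentially small. For mean alone, polynomially many digits of a probability can be obtained one level lower than the exact comparison.

**Theorem 15.** *Under Assumption 8, with mean alone and unbounded nesting, the probability of a conjunction of ground assignments can be computed within $2^{-t}$ in $\mathsf{FP}^{\mathsf{PP}}$, where $t$ is given in unary.*

**Proof.** Expand the probability as in Lemma 10. Each term is a multilinear polynomial in the reciprocals $1/n_e$ of polynomially many positive solution counts. This polynomial can be evaluated in polynomial time, and the absolute values of its coefficients have an exponentially bounded sum.

A #P function can be approximated within any constant factor in $\mathsf{FP}^{\Sigma_2^p}$ [13]. So we can compute $m_e$ with $n_e\le m_e\le4n_e$. The first $s$ terms of
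$$\frac1{n_e}=\frac1{m_e}\sum_{i\ge0}\Bigl(1-\frac{n_e}{m_e}\Bigr)^i$$
leave an error of at most $(3/4)^s$. A polynomial $s$ therefore makes the total error at most $2^{-t-1}$.

Each power $n_e^i$ counts $i$-tuples of solutions. Hence each truncated series is an average of $\mathsf{FP}^{\mathsf{PH}}$ rationals over strings of polynomial length. By multilinearity, with independent strings for different $e$, the whole approximation is an exponential sum of such rationals.

As in [4], round the terms to a common power-of-two denominator, with total error at most $2^{-t-1}$. The numerator of the sum is in $\mathsf{GapP}^{\mathsf{PH}}$, which is contained in $\mathsf{FP}^{\mathsf{PP}}$ by (F2) and (F3). □

## 6. Conclusion

For listed domains and bounded arity, we have located inference with mean, alone or with max and threshold, for all bounds on nesting level and selection depth. Up to randomized Turing reductions, two nested means reach the second level of the counting hierarchy, and further means do not leave it. Each additional nested selection raises the level by one, provided the nesting bound leaves room for the means between the selections.

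Two questions about reductions remain. Our upper bounds are $\mathsf{BPP}^{\mathsf C_\ell\mathsf P}$, and we do not know whether the random prime in Lemma 3 can be avoided. For mean alone, we do not know whether hardness holds under many-one reductions. It would suffice to compute the integers of Lemma 7 in polynomial time.
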